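\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}

\title{The Optimal Recovery Time of a Failed Container\\ in Noiseless DNA-based Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal expected recovery time in the DNA-based distributed storage model of Levy, Con, Yaakobi and Kiah. In this model, $(M-r)n$ symbols are encoded into $M$ containers of $n$ strands each, and a failed container is rebuilt from noiseless, uniformly random reads of the others. For fixed $M$ and $2\le r\le M-1$, the codes they analyze need order $n\ln n$ rounds of reading. We show that over every finite field the optimum is $n\ln\frac{M-1}{r-1}+O(1)$, both on average over the containers and for the slowest one. Our main theorem is an exact converse. When $n$ is large in terms of $M$, no code, linear or not, has a smaller average recovery time than a Reed--Solomon code of length $nM$, and we characterize the codes that match it. The proof rests on an entropy inequality obtained by exchanging the failed container with a surviving one.
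\end{abstract}

\tableofcontents

\section{Introduction}
DNA is an attractive medium for archives because it is dense and long-lived. Data are written into short strands, the strands are pooled in a container, and a sequencer reads them back in random order. An archive that must survive the loss of a container has to spread encoded data over several containers and rebuild a lost one from the rest.

For conventional storage nodes, efficient repair is the subject of the theory of regenerating codes \cite{DGW}. Among its achievements are MDS array codes with $r$ redundant nodes in which a lost node is rebuilt from a carefully chosen $1/r$ fraction of each surviving node \cite{TWB,YB}. A sequencer cannot make such a choice. It returns random strands, with repetitions, so repair becomes a coupon collecting problem.

Levy, Con, Yaakobi and Kiah \cite{LCYK} introduced this problem. With $M$ containers of $n$ strands and redundancy $rn$, they proved that applying a scalar MDS code to each row gives expected recovery time
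\begin{equation}\label{eq:old}
\frac nr\left(\ln n+\ln\binom{M-1}{r}+\gamma+o(1)\right),
\end{equation}
where $\gamma$ is Euler's constant. They also gave an upper bound of order $n\ln n$ for array codes with a fixed block size, and they left open which codes minimize the recovery time.

The corresponding question for recovering the \emph{whole} message has been answered for linear codes over large fields. Bar-Lev, Sabary, Gabrys and Yaakobi \cite{BSGY} showed that MDS codes are optimal for a single container, and Kong, Elishco, Wang and Duman \cite{KEWD} showed the same for containers read in parallel. The idea of placing one long MDS code on all the strands comes from these works. In their setting a message of $k$ symbols requires $k$ distinct strands on every run, so an MDS code cannot be beaten. This argument does not apply to repair, since regenerating codes rebuild a container from far fewer than $k$ strands.

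In this paper, we answer the question of \cite{LCYK} for $2\le r\le M-1$. We show that small recovering sets for one container are always paid for by slower recovery of the others, and that for large $n$ the cost exceeds the benefit. The closest earlier results of this kind concern single symbols. They are the area theorem for the erasure channel \cite{AKtB} and the theorem of Gruica, Bar-Lev, Ravagnani and Yaakobi \cite{GBRY} that a random coordinate of a $k$-dimensional linear code is recovered after $k$ reads on average. We need an inequality for a whole container, none of whose strands can be read.

\subsection{Distributed DNA Storage and Parallel Coupon Collectors}
We use the model of \cite{LCYK}. Write $[n]=\{1,\dots,n\}$. The set of \emph{positions} is $V=[n]\times[M]$, and the $j$-th \emph{container} is $C_j=[n]\times\{j\}$. Given a code with coordinates $V$, a set $A\subseteq V$ \emph{determines} $B\subseteq V$ if any two codewords that agree on $A$ also agree on $B$.

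\begin{definition}[DNA-DSS]
An $(n,M,k,q)$ DNA-based distributed storage system (DNA-DSS) is an injective encoder $\Sigma^k\to\Sigma^V$, with $|\Sigma|=q\ge2$, such that $V\setminus C_j$ determines $C_j$ for every $j\in[M]$.
\end{definition}

\begin{definition}[Recovery time]
Suppose that container $j$ fails. In each round, every other container reveals one uniformly random position and its symbol, independently of all other reads. Let $T_j$ be the number of rounds until the revealed positions determine $C_j$. The \emph{average recovery time} is
\[
\Tavg=\frac1M\sum_{j=1}^M\E[T_j].
\]
\end{definition}

\begin{remark}
As in \cite[Definition 4]{LCYK}, recovery is a property of the set of positions read. For a nonlinear code one could also let the stopping time depend on the symbols seen. We do not study that variant. For linear codes the two notions coincide.
\end{remark}

Our benchmark is the following stopping time, which is also the full recovery time of an MDS code in \cite{KEWD}.

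\begin{definition}[Parallel collectors]
Each of $m$ independent collectors has its own $n$ coupon types and draws one of them uniformly in every round. Let $\tau_{n,m,k}$ be the first round after which they hold at least $k$ distinct coupons in total.
\end{definition}

\section{Our Results}
Unless stated otherwise, we assume $2\le r\le M-1$ and put
\[
m=M-1,\qquad N=mn,\qquad k=(M-r)n,\qquad \tau=\tau_{n,m,k}.
\]
Thus $n\le k\le N-n$. Asymptotic notation refers to $n\to\infty$ with $M$ fixed. For $r=1$ there is nothing to optimize; see Remark~\ref{rem:r1}.

\subsection{The \emph{General} Code Case}
Our main result is an exact lower bound. It makes no assumption on the structure of the code or on the size of the alphabet.

\begin{restatable}{theorem}{ExactThm}\label{thm:exact}
For every $M\ge3$ there is $n_0(M)$ such that, for $n\ge n_0(M)$ and $2\le r\le M-1$, every $(n,M,k,q)$ DNA-DSS with $k=(M-r)n$ satisfies
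\[
\Tavg\ge\E[\tau].
\]
Equality holds if and only if every set of $k$ positions that meets exactly $M-1$ containers determines $V$. In that case $\E[T_j]=\E[\tau]$ for all $j$.
\end{restatable}

If $q\ge nM$ is a prime power, take a Reed--Solomon code of length $nM$ and dimension $k$, and put $n$ symbols in each container. Any $k$ positions determine $V$, while fewer positions determine no additional one. Hence every $T_j$ is distributed as $\tau$.

\begin{corollary}
Let $n\ge n_0(M)$ and let $q\ge nM$ be a prime power. Among all $(n,M,k,q)$ DNA-DSS, the minimum of $\Tavg$ and the minimum of $\max_j\E[T_j]$ both equal $\E[\tau]$, and a Reed--Solomon code attains them.
\end{corollary}

\noindent\textbf{A bound for every $n$.} The next theorem gives up one round and in return holds for all $n$. It also evaluates the benchmark. Its proof serves as a warmup for Theorem~\ref{thm:exact}.

\begin{restatable}{theorem}{AllThm}\label{thm:all}
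For all $n\ge1$ and $2\le r\le M-1$, every $(n,M,k,q)$ DNA-DSS satisfies $\Tavg\ge\E[\tau]-1$. Moreover,
\[
-\frac{M-1}{r-1}\le\E[\tau]-n\ln\frac{M-1}{r-1}\le1.
\]
\end{restatable}

The condition on $n$ in Theorem~\ref{thm:exact} cannot be dropped.

\begin{example}
Let $n=2$, $M=6$, $r=3$, and let $q$ be a large prime power. Choose twelve generator columns in $\F_q^6$, seven in a hyperplane and otherwise in general position. Thus any five are independent, and six are dependent only if all of them are among the seven. Put two of the seven in container $1$ and one in each other container.

Container $1$ is recovered before $\tau$ exactly when the set read consists of the five surviving hyperplane columns. The expected number of rounds ending with this set is $\sum_{t\ge1}2^{-5t}=1/31$. Any other container is delayed past $\tau$ exactly when the set read consists of the six surviving hyperplane columns. This costs $\sum_{t\ge1}2^{-4t}(1-2^{1-t})=1/465$. Therefore
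\[
\Tavg=\E[\tau]+\frac16\left(\frac5{465}-\frac1{31}\right)=\E[\tau]-\frac1{279}.
\]
\end{example}

\subsection{The \emph{Small} Alphabet Case}
The codes behind \eqref{eq:old} use an alphabet of fixed size and tolerate the loss of any $r$ containers. Both properties can be kept at the cost of a bounded number of rounds, even over $\F_2$.

\begin{restatable}{theorem}{SmallThm}\label{thm:small}
Let $2\le r\le M-1$ and let $q$ be a prime power with $q^n\ge M$. There is an $\F_q$-linear $(n,M,k,q)$ DNA-DSS in which any $M-r$ containers determine $V$ and, for every $j$,
\[
\E[T_j]\le\E[\tau]+\frac{22M^2}{q}.
\]
\end{restatable}

Combining Theorems~\ref{thm:all} and~\ref{thm:small} improves \eqref{eq:old} by a factor of order $\ln n$, with the same rate, alphabet and fault tolerance.

\begin{corollary}\label{cor:small}
For every prime power $q$ with $q^n\ge M$, the minimum of $\Tavg$ and the minimum of $\max_j\E[T_j]$ over all $(n,M,k,q)$ DNA-DSS are
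\[
n\ln\frac{M-1}{r-1}+O(1),
\]
where the implied constant depends only on $M$.
\end{corollary}

\subsection{The \emph{Fixed} Block Size Case}
Finally, we return to the array codes of \cite{LCYK}. Fix a $(b,M,(M-r)b,q)$ DNA-DSS, called the \emph{block code}. For $n$ divisible by $b$, encode $n/b$ blocks of data separately and stack the results. A set of positions of one block, outside column $j$, is \emph{bad for $j$} if it does not determine column $j$ of that block. Let $mb-\alpha_j$ be the largest size of such a set, and let $\beta_j$ be the number of bad sets of that size.

\begin{restatable}{theorem}{BlockThm}\label{thm:block}
Fix a block code with no constant column, and let $n\to\infty$ through multiples of $b$. Then, for every $j$,
\[
\E[T_j]=\frac n{\alpha_j}\left(\ln\frac nb+\ln\beta_j+\gamma+o(1)\right).
\]
Moreover, with $\alpha=(r-1)b+1$,
\[
\Tavg\ge\frac n\alpha\left(\ln\frac nb+\ln\binom{mb}{\alpha}+\gamma-o(1)\right).
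\]
This bound is attained up to $o(n)$ if the block code is an MDS code of length $bM$.
\end{restatable}

For $b=1$ this recovers \eqref{eq:old}. The first formula sharpens the upper bound $\frac n{\alpha_j}(\ln n+\beta_j/b)+o(n)$ of \cite[Theorem 4]{LCYK} to an equality.

\begin{example}
Let $M=4$ and $r=2$. The ternary code of \cite[Example 1]{LCYK} has $b=\alpha_1=\beta_1=2$, so $\E[T_1]=\frac n2(\ln n+\gamma+o(1))$. By Corollary~\ref{cor:small}, the best ternary code needs only $n\ln3+O(1)$ rounds.
\end{example}

\section{Preliminaries}
We write $H_n=\sum_{i=1}^n1/i$ and $a_+=\max\{a,0\}$, and $\one$ denotes an indicator.

\paragraph{Entropy.}
Fix a DNA-DSS. Let $h(A)$ be the base-$q$ entropy of a uniformly random codeword restricted to $A$, and let $h(B\mid A)=h(A\cup B)-h(A)$. Then $0\le h(B\mid A)\le|B|$, and $h(B\mid A)$ is non-increasing in $A$. The set $A$ determines $B$ exactly when $h(B\mid A)=0$. In particular, $h(V\setminus C_j)=h(V)=k$. The chain rule gives the following form of Han's inequality \cite{Han}: for all $B,W\subseteq V$,
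\begin{equation}\label{eq:han}
\sum_{v\in B}h\bigl(v\mid W\cup(B\setminus\{v\})\bigr)\le h(B\mid W).
\end{equation}

\paragraph{States and paths.}
A \emph{state} is a vector $x=(x(1),\dots,x(m))\in\{0,\dots,n\}^m$, and its \emph{level} is $|x|=\sum_\ell x(\ell)$. Let $x_t$ list the numbers of distinct coupons held by the collectors after $t$ rounds. Put
\[
\Delta_t=|x_{t+1}|-|x_t|\le m,\qquad \lambda_s=\frac n{N-s}\quad(0\le s<N).
\]
If $|x_t|<N$, then $\E[\Delta_t\mid x_t]=1/\lambda_{|x_t|}$. Hence, for every function $f\ge0$ on states that vanishes at level $N$,
\begin{equation}\label{eq:time}
\E\sum_{t\ge0}f(x_t)=\E\sum_{t:\,|x_t|<N}\lambda_{|x_t|}f(x_t)\Delta_t .
\end{equation}

A \emph{path} is a sequence of states $y_0=0,y_1,\dots,y_N$ in which each step raises one coordinate by one. Perform the draws of each round in the order $1,\dots,m$ and list the distinct states visited. This gives the \emph{random path}, which satisfies $y_{|x_t|}=x_t$. We say that $t$ \emph{covers} the $\Delta_t$ levels $s$ with $|x_t|\le s<|x_{t+1}|$. Almost surely, each $s<N$ is covered exactly once.

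\paragraph{Labellings.}
A \emph{labelling} $\omega$ consists of a failed container, a bijection from the collectors to the other containers, and an ordering of the positions of each of the $M$ containers. We write $\E_\omega$ and $\Pr_\omega$ for a uniformly random labelling. For a state $x$, let $A(x)$ be the union, over all collectors $\ell$, of the first $x(\ell)$ positions in the container of $\ell$. Let $R(x)$ be the event that $A(x)$ determines the failed container, and set
\[
P(x)=1-\Pr\nolimits_\omega[R(x)],\qquad F(x)=\E_\omega[h(A(x))].
\]
Along any path, $P$ is non-increasing and ends at $0$, while $F$ goes from $0$ to $k$ with increments in $[0,1]$.

The order in which the strands of a container are first read is uniform and independent of the sequence of counts. So, for $\omega$ independent of the collectors, $A(x_t)$ is distributed as the set read in $t$ rounds after a uniformly random failure. Consequently,
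\begin{equation}\label{eq:avg}
\Tavg=\E\sum_{t\ge0}P(x_t).
\end{equation}

\section{Warmup: Proof of Theorem~\ref{thm:all}}
The main step is Claim~\ref{clm:exchange}. Part (i) says that the average entropy supplied by a new strand is at most the probability that the failed container is still unknown. This is all that Theorem~\ref{thm:all} needs. Parts (ii) and (iii) come from the same argument and are used in the next section. For a set of positions $A$, let $d(A)=|A|-h(A)$.

\begin{claim}\label{clm:exchange}
Let $x'$ be obtained from a state $x$ by raising coordinate $\ell$ from $a$ to $a+1$. Write $A=A(x)$, $A'=A(x')$, $R=R(x)$, $R'=R(x')$ and $I=h(A')-h(A)$. Then:
\begin{enumerate}
\item[(i)] $\Pr_\omega[R]\le\E_\omega[1-I]$, that is, $F(x')-F(x)\le P(x)$;
\item[(ii)] $\Pr_\omega[R]\le\E_\omega\bigl[(1-I)\one\{R\text{ or }d(A)\ge m\}\bigr]+\frac{m+1}{a+1}\Pr_\omega[R']$;
\item[(iii)] $\E_\omega[I\one_R]\le\frac1{a+1}\bigl(\min\{|x'|,k\}-F(x')\bigr)$.
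\end{enumerate}
\end{claim}

\begin{proof}
Condition on the containers assigned to the collectors other than $\ell$, and on their orderings. This fixes the set $Z$ of positions held by those collectors, and it leaves two containers $X$ and $Y$. With probability $1/2$, collector $\ell$ reads $X$ and $Y$ has failed; we write $\E_X$ and $\Pr_X$ for this case. Define $\E_Y$ and $\Pr_Y$ symmetrically. It suffices to prove each inequality for the average of the two cases. In either case
\[
A'=Z\cup B,\qquad A=Z\cup(B\setminus\{v\}),
\]
where $B$ is a uniform $(a+1)$-subset of the container being read and $v$ is uniform in $B$.

Suppose that $X$ is read. On $R$, the set $A$ determines $Y$, so $I=h(v\mid Z\cup Y\cup(B\setminus\{v\}))$. The event $R'$ contains $R$ and depends only on $B$. On $R'$ we have $h(B\mid Z\cup Y)=h(A')-h(Z\cup Y)$. Averaging over $v$ and applying \eqref{eq:han} gives
\begin{equation}\label{eq:after}
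\E_X[I\one_R]\le\frac1{a+1}\E_X\bigl[(h(A')-h(Z\cup Y))\one_{R'}\bigr].
\end{equation}

Let $\mu=\min\{|x'|,k\}$. We always have $h(A')\le\mu$, and $A'\subseteq Z\cup Y$ when $Y$ is read. Thus
\[
(a+1)\E_X[I\one_R]\le(\mu-h(Z\cup Y))_+\le\E_Y[\mu-h(A')].
\]
Adding the same inequality with $X$ and $Y$ exchanged proves (iii).

For (i) and (ii), first suppose that $\Pr_X[R]=\Pr_Y[R]=0$. Then there is nothing to prove. Next suppose that both probabilities are positive. Then $Z\cup X$ determines $Y$, and $Z\cup Y$ determines $X$. On $R$, the set $A$ determines $Z$ and the failed container, and therefore also the container being read. Hence $I=0$ on $R$, and both inequalities hold.

By symmetry, the remaining case is $\Pr_X[R]>0=\Pr_Y[R]$. Some $a$ positions together with $Z$ determine $Y$, so $\eta=h(Y\mid Z)$ is at most $a$. Put $\theta=1-\eta/(a+1)>0$. Since $h(A')\le h(Z)+a+1$, inequality \eqref{eq:after} yields
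\begin{equation}\label{eq:oneway}
\Pr\nolimits_X[R]\le\E_X[(1-I)\one_R]+\theta\Pr\nolimits_X[R'].
\end{equation}
When $Y$ is read, $h(B\mid Z)\le\eta$, so \eqref{eq:han} gives $\E_Y[1-I]\ge\theta$. Together with \eqref{eq:oneway}, this proves (i). If $a-\eta\ge m$, then $d(A)\ge|Z|+a-h(Z)-\eta\ge m$ whenever $Y$ is read, and the same two inequalities prove (ii). Otherwise $\theta<(m+1)/(a+1)$, and (ii) follows from \eqref{eq:oneway} alone.
\end{proof}

Given a path, write $p_s=P(y_s)$. Summing (i) shows that, for every path and every $0\le u\le N$,
\begin{equation}\label{eq:tail}
\sum_{s\ge u}p_s\ge k-F(y_u).\qquad\text{In particular,}\quad\sum_{s\ge0}p_s\ge k.
\end{equation}

\begin{remark}\label{rem:r1}
The proof of \eqref{eq:tail} did not use $r\ge2$. For $r=1$ we have $k=N$, so $p_s=1$ for all $s<N$ on every path. Every code must then read all surviving strands, and its expected recovery time is \eqref{eq:old}.
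\end{remark}

It remains to convert distinct strands into rounds.

\AllThm*
\begin{proof}
On the random path, let $w_s=\lambda_{|x_t|}$, where $t$ covers $s$. Let $\Lambda=\E\sum_{s<k}w_s$. The weights $w_s$ are non-decreasing and $0\le p_s\le1$, so \eqref{eq:tail} gives
\[
\sum_{s<N}w_sp_s-\sum_{s<k}w_s\ge w_{k-1}\Bigl(\sum_{s<N}p_s-k\Bigr)\ge0.
\]
If $t$ covers $s$, then $P(x_t)\ge p_s$. By \eqref{eq:time} and \eqref{eq:avg}, we get $\Tavg\ge\E\sum_{s<N}w_sp_s\ge\Lambda$.

Applying \eqref{eq:time} to $f(x)=\one\{|x|<k\}$ gives
\[
\E[\tau]=\Lambda+\E\bigl[\lambda_{|x_{\tau-1}|}(|x_\tau|-k)\bigr].
\]
Condition on all draws up to the one that reaches level $k$, and suppose that collector $\ell$ makes this draw. The rest of the round supplies on average
\[
\sum_{\ell'>\ell}\left(1-\frac{x_{\tau-1}(\ell')}n\right)\le\frac1{\lambda_{|x_{\tau-1}|}}
\]
new coupons. Hence $\Lambda\le\E[\tau]\le\Lambda+1$, which proves the first assertion.

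Finally, $n/(N-s+m-1)\le w_s\le n/(N-s)$. Comparing sums with integrals,
\[
n\ln\frac N{N-k}-\frac{mn}{N-k}\le n\ln\frac{N+m}{N-k+m}\le\Lambda\le n\ln\frac N{N-k}.
\]
The second assertion follows because $N-k=(r-1)n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}
In this section $n$ is large in terms of $M$; in particular, $n\ge2m$. Define the \emph{gain} and the \emph{loss} of a code by
\[
G=\E\sum_{t<\tau}(1-P(x_t)),\qquad L=\E\sum_{t\ge\tau}P(x_t).
\]
By \eqref{eq:avg}, $\Tavg-\E[\tau]=L-G$. We shall show that $G$ is at most a constant fraction of $L$. Both may be exponentially small, so every error term must be bounded by a multiple of $L$.

For a path, write $A_s=A(y_s)$, $R_s=R(y_s)$ and $I_s=h(A_{s+1})-h(A_s)$. Put
\[
g_s=1-p_s,\qquad \Gamma_D=\sum_{s=k-D}^{k-1}g_s\quad(1\le D\le k).
\]
The sequence $g_s$ is non-decreasing and $\Gamma_1=g_{k-1}$.

The proof has three steps. Claim~\ref{clm:late} shows that gains are offset by losses at levels at least $k+m$, which cannot be hidden inside the round that reaches level $k$. Claims~\ref{clm:swap}--\ref{clm:mean} show that the gain near level $k$ is small compared with the loss. Finally, the remaining gain occurs well below level $k$, where a new strand takes less time to find, so it saves fewer rounds than the loss costs.

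\begin{claim}\label{clm:late}
Let $\kappa_n=1+(m+1)(1+mH_n)$. On every path,
\[
\Gamma_k\le\sum_{s\ge k+m}p_s+\kappa_n\Gamma_1.
\]
\end{claim}
\begin{proof}
Let $d_s=d(A_s)$. Then $d_0=0$ and $d_{s+1}-d_s=1-I_s\in[0,1]$. Sum Claim~\ref{clm:exchange}(ii) over the steps $s=0,\dots,k-2$. For each labelling, the increments with $d_s\ge m$ add up to at most $(d_{k-1}-m)_+$. Those with $d_s<m$ add up to at most $m+1$, and they are counted only when $R_s$, and hence $R_{k-1}$, holds. The numbers $1/(a+1)$ add up to $mH_n$ over the whole path, and $\Pr_\omega[R_{s+1}]\le g_{k-1}$ in our range. Therefore
\[
\Gamma_k-g_{k-1}\le\E_\omega[(d_{k-1}-m)_+]+(m+1)(1+mH_n)g_{k-1}.
\]
The quantity $k-h(A_{k+m})=d_{k+m}-m$ is nonnegative and at least $d_{k-1}-m$. So the expectation above is at most $k-F(y_{k+m})$, and \eqref{eq:tail} completes the proof.
\end{proof}

The next claim turns a recovery that leaves some data unknown into a failure to recover another container.

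\begin{claim}\label{clm:swap}
If the states $x$ and $x'$ differ in at most one coordinate, then
\[
\Pr\nolimits_\omega\bigl[R(x)\text{ and }h(A(x))<k\bigr]\le mP(x').
\]
\end{claim}
\begin{proof}
Suppose that $x$ and $x'$ agree outside coordinate $\ell_0$. Let $\omega^\ell$ be obtained from $\omega$ by exchanging the roles of the failed container and the container of collector $\ell$, keeping all orderings. For each fixed $\ell$, this labelling is uniform.

Take $\omega$ in the stated event. The container of some collector $\ell$ is not determined by $A(x)$; choose $\ell=\ell_0$ if possible. Now consider the set $A(x')$ formed under $\omega^\ell$. Each of its positions lies in the original $A(x)$, in the originally failed container, or, if $\ell\ne\ell_0$, in the container of $\ell_0$. All these positions are determined by the original $A(x)$. They therefore do not determine the newly failed container, and $R(x')$ fails under $\omega^\ell$. A union bound over $\ell$ proves the claim.
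\end{proof}

From now on, let $\delta=16^{-m}/2$.

\begin{claim}\label{clm:near}
Let $1\le D\le n$. On every path for which all coordinates of $y_{k-D}$ are at least $\delta n$,
\[
\Gamma_D\le\left(\frac3\delta+m\right)\sqrt{\frac Dn}\,\sum_{s\ge k}p_s.
\]
\end{claim}
\begin{proof}
Put $\sigma=\sum_{s\ge k}p_s$ and $u=\lceil\sqrt{Dn}\rceil\le n$, so that $k+u\le N$. For a labelling, let $J$ count the indices $s\in\{k-D,\dots,k-1\}$ for which $R_s$ holds. Then $\Gamma_D=\E_\omega[J]$. If $J>0$, then $R_s$ holds for all $s\ge k-J$. If in addition $h(A_{k+u})=k$, then
\[
\sum_{s=k-J}^{k+u-1}I_s=k-h(A_{k-J})\ge J.
\]
Thus, for every labelling,
\begin{equation}\label{eq:J}
J\le\sum_{s=k-D}^{k+u-1}I_s\one_{R_s}+D\,\one\{R_{k+u}\text{ and }h(A_{k+u})<k\}.
\end{equation}

The increments of $F$ lie in $[0,1]$, so $\min\{s,k\}-F(y_s)$ is largest at $s=k$. By \eqref{eq:tail}, its value there is at most $\sigma$. Claim~\ref{clm:exchange}(iii) now bounds the expectation of each summand in \eqref{eq:J} by $\sigma/(\delta n)$. By Claim~\ref{clm:swap}, the last event in \eqref{eq:J} has probability at most $mp_{k+u}\le m\sigma/u$. Hence
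\[
\Gamma_D\le\left(\frac{D+u}{\delta n}+\frac{mD}u\right)\sigma.
\]
The claim follows from $D\le\sqrt{Dn}\le u\le2\sqrt{Dn}$.
\end{proof}

We next average over the random path, including the rare paths on which one collector falls far behind.

\begin{claim}\label{clm:mean}
Let $c=1+\delta^{-m}(3/\delta+m)$. For $n$ large in terms of $M$ and every integer $1\le D\le\delta n$,
\[
\E[\Gamma_D]\le c\sqrt{D/n}\;L.
\]
\end{claim}
\begin{proof}
Let $f(x)=P(x)\one\{|x|\ge k\}$, so that $L=\sum_t\E[f(x_t)]$. Call a path \emph{balanced} if all coordinates of $y_{k-1}$ are at least $2\delta n$.

\emph{Balanced paths.} Claim~\ref{clm:near} applies to these paths, and their states of level at least $k$ have all coordinates at least $\delta n$. When such a state $y$ is first reached, the remaining draws of the round are all repetitions with probability at least $\delta^m$. Hence
\[
\Pr[y\text{ lies on the random path}]\le\delta^{-m}\sum_t\Pr[x_t=y].
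\]
Multiplying by $f(y)$ and summing shows that $\E[\one\{\text{balanced}\}\sum_{s\ge k}p_s]\le\delta^{-m}L$. So balanced paths contribute at most $(c-1)\sqrt{D/n}\,L$.

\emph{Unbalanced paths.} Let $z_u$ be the state after $u$ single draws, so that $z_{mt}=x_t$. For fixed $u$, its coordinates are independent. We have
\begin{equation}\label{eq:unbal}
\E[g_{k-1}\one\{\text{unbalanced}\}]\le\sum_{\ell=1}^m\sum_{u\ge k-1}
\E\bigl[(1-P(z_u))\one\{|z_u|=k-1,\ z_u(\ell)<2\delta n\}\bigr].
\end{equation}
Fix $\ell$ and $u\ge k-1$. Every collector has made at least $\lfloor(n-1)/m\rfloor\ge n/(2m)$ draws. A union bound over sets of coupons gives
\[
\xi:=\Pr[z_u(\ell)<2\delta n]\le2^n(2\delta)^{n/(2m)}=2^{-n}.
\]
Form $z'$ from $z_u$ by replacing coordinate $\ell$ with an independent copy. Then $z'$ has the law of $z_u$ and is independent of $z_u(\ell)$. If $|z_u|=k-1$ and $z_u(\ell)<2\delta n\le z'(\ell)$, then $|z'|\ge k$. Since a set of $k-1$ positions has entropy less than $k$, Claim~\ref{clm:swap} then gives $1-P(z_u)\le mf(z')$. Taking expectations, the $(\ell,u)$ term of \eqref{eq:unbal} is at most
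\[
\frac{m\xi}{1-\xi}\,\E[f(z_u)]\le2m\,2^{-n}\,\E[f(z_u)].
\]
All coordinates of $z_u$ are positive, so the rest of the current round consists of repetitions with probability at least $n^{-m}$. Thus $\E[f(z_u)]\le n^m\E[f(x_{\lceil u/m\rceil})]$. Summing over $\ell$ and $u$ bounds \eqref{eq:unbal} by $2m^3n^m2^{-n}L$, which is at most $L/n$ for large $n$. As $\Gamma_D\le Dg_{k-1}$, unbalanced paths contribute at most $(D/n)L\le\sqrt{D/n}\,L$.
\end{proof}

We now combine the claims.

\ExactThm*
\begin{proof}
Apply \eqref{eq:time} to $L$ and to $G$. Every level $s$ with $k+m\le s<N$ is covered by some $t\ge\tau$. The indices $t<\tau$ cover the levels below $k$ and at most $m$ further levels. Since $\lambda_s$ and $g_s$ are non-decreasing,
\begin{equation}\label{eq:GL}
L\ge\lambda_k\,\E\sum_{s\ge k+m}p_s,\qquad
G\le\E\Bigl[\sum_{s<k}\lambda_sg_s+m\lambda_k\Gamma_1\Bigr].
\end{equation}

Put $\varepsilon=\min\{\delta,(4c)^{-2}\}$, $\zeta=\varepsilon/(2m)$ and $D=\lfloor\varepsilon n\rfloor$. For large $n$ we have $D\ge\varepsilon n/2$, and so
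\[
\frac{\lambda_{k-D}}{\lambda_k}=1-\frac D{N-k+D}\le1-\frac DN\le1-\zeta.
\]
Also, $\lambda_k=1/(r-1)\le1$. By \eqref{eq:GL} and Claims~\ref{clm:late} and~\ref{clm:mean},
\begin{align*}
G&\le\lambda_k\,\E\bigl[(1-\zeta)\Gamma_k+\zeta\Gamma_D+m\Gamma_1\bigr]\\
&\le(1-\zeta)L+\zeta\,\E[\Gamma_D]+(\kappa_n+m)\E[\Gamma_1]\\
&\le\left(1-\zeta+\frac\zeta4+\frac{c(\kappa_n+m)}{\sqrt n}\right)L.
\end{align*}
Here $c$ and $\zeta$ depend only on $M$, and $\kappa_n=O(\ln n)$. For $n\ge n_0(M)$ we obtain
\[
\Tavg-\E[\tau]=L-G\ge\frac\zeta2L\ge0.
\]

Suppose that $\Tavg=\E[\tau]$, so that $L=0$. Every state with all coordinates positive equals $x_n$ with positive probability. Hence $P$ vanishes on all such states of level at least $k$. If $x$ is such a state of level $k$, then \eqref{eq:tail}, applied to a path through $x$, gives $F(x)=k$. So $h(A(x))=k$ for every labelling. Every $k$-set that meets exactly $m$ containers is of this form, and therefore determines $V$.

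Conversely, suppose that all these sets determine $V$. Since $k\ge m$, the positions read by round $\tau$ contain one of them. Thus $\E[T_j]\le\E[\tau]$ for every $j$, and the lower bound forces equality for every $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}
We expand a Reed--Solomon code over $\F_{q^n}$ with random column multipliers. This is a standard way to make an algebraic code behave like a random one; see \cite{Tho,Ret,ZM}.

Let $Q=q^n$, and identify $\F_Q$ with $\F_q^n$ through a fixed basis. Take a Reed--Solomon code over $\F_Q$ of length $M$ and dimension $M-r$. Choose $\mu_1,\dots,\mu_M\in\F_Q\setminus\{0\}$ independently and uniformly. For a codeword $(c_1,\dots,c_M)$, store the $n$ coordinates of $\mu_ic_i$ in container $i$. For every choice of multipliers, this is an $\F_q$-linear code of dimension $k$ in which any $M-r$ containers determine $V$.

\begin{claim}\label{clm:random}
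A fixed set $A\subseteq V$ fails to determine $V$ with probability at most $\frac e{q-1}\,q^{k-|A|}$.
\end{claim}
\begin{proof}
Let $a_i=|A\cap C_i|$. A nonzero Reed--Solomon codeword has a support $W$ with $|W|>r$. Given $W$, it is specified by its values at any $|W|-r$ fixed elements of $W$. So at most $(Q-1)^{|W|-r}$ codewords have support $W$. After multiplication, each of them vanishes on $A$ with probability $\prod_{i\in W}\frac{q^{n-a_i}-1}{Q-1}$. The expected number of nonzero stored words vanishing on $A$ is therefore at most
\[
(Q-1)^{-r}\sum_{W\subseteq[M]}\prod_{i\in W}(q^{n-a_i}-1)
=\frac{q^{nM-|A|}}{(Q-1)^r}
=\left(1-\frac1Q\right)^{-r}q^{k-|A|}\le e\,q^{k-|A|},
\]
where we used $r\le Q-1$. If $A$ does not determine $V$, there are at least $q-1$ such words. Markov's inequality proves the claim.
\end{proof}

\SmallThm*
\begin{proof}
Fix the multipliers and let container $j$ fail. Let $U_j$ be the expected number of rounds after which the set read has size at least $k$ but does not determine $V$. Then $\E[T_j]\le\E[\tau]+U_j$.

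At level $s<N$, some collector holds at most $s/m$ coupons. A round therefore raises the level with probability at least $1-s/N$, and the expected time spent at level $s$ is at most $N/(N-s)$. At level $N$, the set read determines $V$. The reads are independent of the multipliers, so by Claim~\ref{clm:random} the mean of $U_j$ over the multipliers is at most
\[
\frac e{q-1}\sum_{i=0}^{N-k-1}\frac{Nq^{-i}}{N-k-i}
\le\frac e{q-1}\cdot\frac N{N-k}\sum_{i\ge0}(i+1)q^{-i}
=\frac{eq^2}{(q-1)^3}\cdot\frac{M-1}{r-1}\le\frac{22M}q.
\]
Hence some choice of multipliers has $\sum_jU_j\le22M^2/q$. The theorem follows because each $U_j$ is nonnegative.
\end{proof}

\section{Proof of Theorem~\ref{thm:block}}
We use the classical Poisson embedding of the coupon collector \cite{Hol}, which makes the blocks independent. Fix the failed container $j$. Let the $t$-th draw of collector $\ell$ take place at the $t$-th point $\Theta_\ell(t)$ of a rate-one Poisson process. These $m$ processes are independent of each other and of the draws. Let $T'$ be the time at which $C_j$ becomes determined.

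\begin{claim}\label{clm:poisson}
With $\nu=n/b$, we have $\E[T']=\frac n{\alpha_j}(\ln\beta_j+H_\nu+o(1))$.
\end{claim}
\begin{proof}
The times at which the surviving positions are first read are independent exponential variables of mean $n$. Thus $\Pr[T'\le nu]=(1-\psi(u))^\nu$, where
\[
\psi(u)=\sum_{B\text{ bad for }j}(1-e^{-u})^{|B|}e^{-u(mb-|B|)}.
\]
The empty set is bad because column $j$ is not constant, so $\psi(u)>0$. The full set is not bad, so $\alpha_j\ge1$. Moreover, $e^{\alpha_ju}\psi(u)\to\beta_j$ as $u\to\infty$.

Fix $0<c_1<\beta_j<c_2$, and choose $u_0>0$ such that $c_1e^{-\alpha_ju}\le\psi(u)\le c_2e^{-\alpha_ju}\le1$ for $u\ge u_0$. Let $W$ be the maximum of $\nu$ independent exponential variables of mean one, and let $W_i=(\ln c_i+W)/\alpha_j$. Then $\E[W_i]=(\ln c_i+H_\nu)/\alpha_j$, and $\Pr[W_i\le u]=(1-c_ie^{-\alpha_ju})^\nu$ for $u\ge u_0$. Integrating the tails gives
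\[
\E\max\{W_1,u_0\}\le\E\max\{T'/n,u_0\}\le\E\max\{W_2,u_0\}.
\]
Each of $W_1$, $T'/n$ and $W_2$ is bounded below by a constant and tends to infinity in probability. So taking the maximum with $u_0$ changes its expectation by $o(1)$. Let $n\to\infty$, and then let $c_1$ and $c_2$ tend to $\beta_j$.
\end{proof}

\BlockThm*
\begin{proof}
Reading more positions never undoes recovery, so
\[
\min_\ell\Theta_\ell(T_j)\le T'\le\max_\ell\Theta_\ell(T_j).
\]
Given $T_j$, each $\Theta_\ell(T_j)$ has mean and variance $T_j$. Also, $\E[T_j]\le mnH_n$. Hence
\[
\E|T'-T_j|\le\Bigl(\sum_{\ell=1}^m\E\bigl[(\Theta_\ell(T_j)-T_j)^2\bigr]\Bigr)^{1/2}=\sqrt{m\,\E[T_j]}=o(n).
\]
The first formula follows from Claim~\ref{clm:poisson} and $H_\nu=\ln\nu+\gamma+o(1)$.

For the lower bound, apply \eqref{eq:tail} to the block code itself, which encodes $k_0=(M-r)b=mb-\alpha+1$ symbols. No set of size greater than $mb-\alpha_j$ is bad for $j$. So, on every path,
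\begin{equation}\label{eq:block}
k_0\le\sum_{s\ge0}p_s\le\frac1M\sum_{j=1}^M(mb-\alpha_j+1).
\end{equation}
Thus the average of the $\alpha_j$ is at most $\alpha$. By convexity, the average of the $1/\alpha_j$ is strictly greater than $1/\alpha$ unless every $\alpha_j$ equals $\alpha$. In the strict case, $\Tavg$ exceeds the claimed bound by a term of order $n\ln n$.

If every $\alpha_j$ equals $\alpha$, then $p_s=0$ for $s\ge k_0$, and \eqref{eq:block} forces $p_{k_0-1}=1$ on every path. Every set of $k_0-1$ surviving positions is then bad, so $\beta_j=\binom{mb}{\alpha}$ for all $j$. The first formula now gives the bound with equality up to $o(n)$. An MDS block code of length $bM$ is in this case, because its bad sets are exactly those of size less than $k_0$.
\end{proof}

\end{document}
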